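# The Tilinglike Learning Algorithm Is Asymptotically Optimal for Discrete Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tilinglike Learning Algorithm builds a parity machine by adding one perceptron at a time. We determine its storage capacity for Gaussian inputs when each perceptron is trained to a global minimum of its number of errors, in the limit where first the input dimension and then the number $k$ of hidden units become large. For weights with $L$ equally spaced levels the capacity is
$$(1+o(1))\,k\log_2\min(L,\sqrt{\ln k}).$$
For every fixed $L$, the algorithm thus reaches the information-theoretic bound, and its training error follows Shannon's distortion–rate curve. This also holds for binary inputs. For real weights the capacity is $(\tfrac12+o(1))\,k\log_2\ln k$. A finite stability divides the capacity by a factor of order $\sqrt{\ln k}$. The proofs keep all correlations between successive units.

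## 1. Introduction

The storage capacity of a network with $N$ inputs is the largest load $\alpha=P/N$ at which it typically realizes $P$ random associations. Buhot and Gordon [1,2] distinguish the capacity $\alpha_c^{arch}$ of an architecture from the capacity $\alpha_c^{alg}$ reached by a given algorithm. They ask whether a constructive algorithm, which never retrains a unit, can close the gap between the two.

Their test case is the Tilinglike Learning Algorithm (TLA) of Biehl and Opper [3]. It produces a parity machine, whose output is the product of $k$ perceptrons. For real weights, counting [4] and a replica calculation [5] give $\alpha_c^{arch}\simeq k\log_2k$. Neglecting the correlations between units, as in [6], Buhot and Gordon arrive at $\alpha_c^{alg}\sim k(\ln k)^\nu$. They find $0\le\nu\le1$ when each unit minimizes its errors, and expect $\nu$ near $1$. With a finite stability they find $-1/2\le\nu\le0$.

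The question is sharpest for discrete weights, because a weight with $L$ values cannot store more than $\log_2L$ patterns. Replica calculations indicate that one binary perceptron stores $0.83$ patterns per weight [7]. They also indicate that tree parity machines and nonmonotonic perceptrons can reach Shannon's bounds when all their weights are optimized together [8–10]. Greedy procedures are known to be optimal in source coding, by successive refinement with a new codebook at each stage [11,12]. The TLA has no fresh randomness of this kind. It reuses the same inputs, and the targets of each unit depend on them.

We prove that the TLA is nevertheless asymptotically optimal for every fixed $L$. We also determine its capacity when $L$ grows with $k$ or is infinite. For real weights, the two exponents left open in [1] are $\nu=0$ and $\nu=-1/2$, each with an additional factor $\ln\ln k$.

The main tool is a lower bound on the performance of one perceptron that holds for all $2^P$ target vectors at once. As in [1], each perceptron is assumed to minimize its cost exactly. We make no claim that this can be done in polynomial time.

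Section 2 describes the algorithm. Section 3 states the results and proves the lemmas that do not depend on the cost function. Section 4 treats the cost functions in turn, and Section 5 concludes.

## 2. The Tilinglike Learning Algorithm

There are $P=\lfloor\alpha N\rfloor$ inputs $x_\mu\in\mathbb R^N$, the rows of a matrix $X$. Its entries are independent standard Gaussian variables unless stated otherwise. The targets are $\tau_\mu=\pm1$. We call them *random* if they are uniform and independent of $X$.

The weights take values in
$$\mathcal A_L=\{-L+1,-L+3,\dots,L-1\},\qquad \mathcal A_\infty=\mathbb R .$$
A unit has weights $J\in\mathcal A_L^N\setminus\{0\}$, direction $w=J/|J|$ and a real threshold $t$. It answers $-1$ on the halfspace $H=\{x:w\cdot x>t\}$ and $+1$ elsewhere. When counting, we identify a region with the set of patterns it contains.

Unit $i$ is trained on targets $\tau^i$ and gives answers $\sigma^i$, where $\tau^1=\tau$ and $\tau^{i+1}_\mu=\tau^i_\mu\sigma^i_\mu$. The set $B_i=\{\mu:\tau_\mu^{i+1}=-1\}$ consists of the errors of the product of the first $i$ units, and
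$$B_i=B_{i-1}\,\triangle\,H_i,\qquad \varepsilon_i=|B_i|/P .$$
The algorithm stops at the first $k\ge1$ with $\varepsilon_k=0$. We put $\varepsilon_i=0$ for $i>k$.

We use the Gardner–Derrida cost functions [13]. At *zero stability*, unit $i$ minimizes $|B_i|$. Equivalently, it maximizes the gain
$$G_B(H)=|H\cap B|-|H\setminus B|,\qquad B=B_{i-1}.$$
At *stability* $\kappa>0$, it minimizes the number of patterns with $\tau_\mu^i(t-w\cdot x_\mu)<\kappa$. All our statements hold for every choice among the minimizers.

We write $h$ for the binary entropy in bits, $\phi$ and $\Phi=1-\bar\Phi$ for the standard Gaussian density and distribution function, and $\mathbb G$ for Gaussian measure on $\mathbb R^N$. We put
$$\ell=\ln\alpha,\qquad b=\log_2\min(L,\sqrt\ell).$$
"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\alpha$ and $L$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ followed by $\alpha\to\infty$, uniformly in $L$, except in Lemma 2, where $\alpha$ is fixed. The letters $c,C$ denote positive absolute constants.

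## 3. Storage Capacity

**Theorem 1 (zero stability).** For every $\eta>0$ there is $\alpha_0$ such that, for $\alpha\ge\alpha_0$ and $2\le L\le\infty$, the following hold w.h.p.

(a) For every target vector, the TLA stops with $k\le(1+\eta)\alpha/b$, and
$$h(\varepsilon_i)\le\max(0,\,1-ib/\alpha)+\eta\qquad\text{for all } i\ge1 .$$

(b) For random targets, $h(\varepsilon_i)\ge1-ib/\alpha-\eta$ for all $i\ge1$. In particular, $k\ge(1-\eta)\alpha/b$.

(c) If $L\le\sqrt\ell$, the inequality in (b) holds for every parity machine with $i$ units, weights in $\mathcal A_L$ and error fraction at most $1/2$, however it is trained.

For $L\le\sqrt\ell$, all three statements also hold for uniformly random inputs in $\{\pm1\}^N$.

Inverting the relation between $k$ and $\alpha$ gives
$$\alpha_c^{alg}(k)=(1+o(1))\,k\log_2\min(L,\sqrt{\ln k}).$$
For fixed $L$, therefore, $\alpha_c^{alg}/\alpha_c^{arch}\to1$. Every intermediate network also has asymptotically the least error possible for its size. Since (a) covers all targets, the count in Section 4.2 shows that the VC dimension of this architecture is $(1+o(1))kN\log_2L$.

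**Theorem 2 (finite stability).** For every $\kappa>0$ there are $c_\kappa,C_\kappa>0$ such that, for Gaussian inputs, large $\alpha$ and $2\le L\le\infty$, the following hold w.h.p. The TLA stops with $k\le C_\kappa\alpha\sqrt\ell/b$ for every target vector. For random targets it needs $k\ge c_\kappa\alpha\sqrt\ell/b$.

### 3.1 Random weight vectors

For an integer $K\ge2$, let $\pi_K$ be the law of $w=J/|J|$, where $J$ is uniform on $\mathcal A_K^N$ conditioned on $|J|\ge K\sqrt N/3$. This condition has probability tending to one, and it gives $|w_i|\le3/\sqrt N$. Put
$$\omega(y)=\frac y{1+y}+\ln\big(1+\sqrt{y(1+y)}\big).$$

**Lemma 1.** A ball of radius $y\sqrt N$ contains at most $e^{\omega(y)N}$ points of $\mathcal A_K^N$. The overlap $Q=w\cdot w'$ of two independent samples from $\pi_K$ satisfies
$$\Pr(|Q|\ge q)\le2e^{-q^2N/18}.\tag{1}$$
For $0<\delta<1$, $s<\ln K-\omega(2\delta K)$ and large $N$, it also satisfies
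$$\Pr(|Q|>1-\delta^2/2)\le e^{-sN}.\tag{2}$$

*Proof.* For $\beta>0$ and real $z$, comparison with an integral gives $\sum_{a\in\mathcal A_K}e^{-\beta(a-z)^2}\le1+\beta^{-1/2}$. The ball thus contains at most $e^{\beta y^2N}(1+\beta^{-1/2})^N$ points. Take $1/\beta=y(1+y)$.

Bound (1) is Hoeffding's inequality for the signs of the $w_i$. On the event in (2), $J$ lies within $\delta K\sqrt N$ of the line through $w'$. It then lies in one of $O(K\sqrt N)$ balls of radius $2\delta K\sqrt N$ determined by $w'$, and the first statement applies. ∎

### 3.2 One perceptron and all targets

Let $g,g'$ be standard Gaussian variables with correlation $q$, and write $\mathrm{Cov}_q(f)=\mathrm{Cov}(f(g),f(g'))$.

**Lemma 2.** Fix $\alpha$, $K$, $\zeta>0$, $q_0\in(0,1]$ and $s'<s$, with $\Pr(|Q|>q_0)\le e^{-sN}$ for large $N$. Fix a finite family of pairs $(f,\psi)$ such that:

- $f$ lies between two positive constants, $Ef(g)=1$ and $E\,gf(g)=0$;
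- $\psi=\pm1_{(a,\infty)}$ for some $a\in[-\infty,\infty]$.

Call an assignment of pairs $(f_\mu,\psi_\mu)$ to the patterns *admissible* if
$$\sum_\mu E f_\mu\ln f_\mu\le s'N,\qquad \sum_\mu\mathrm{Cov}_{q_0}(f_\mu)\le q_0^2N/36 .$$
Then w.h.p., for every admissible assignment and every unit vector $v$, some $w$ in the support of $\pi_K$ has $|w\cdot v|\le\zeta$ and
$$\sum_\mu\psi_\mu(w\cdot x_\mu)\ge\sum_\mu E f_\mu\psi_\mu-\zeta N .\tag{3}$$
Without the condition involving $v$, the same holds for uniform $\pm1$ inputs.

The proof combines three known ideas. They are a second moment weighted to remove the linear term [14], its amplification by concentration [15], and the stronger concentration obtained from many orthogonal replicas [16]. The attainable distributions of the fields $w\cdot x_\mu$ of unlabelled Gaussian patterns are studied in [17].

*Proof.* Replace each $\psi$ by a smaller function that is bounded together with its first three derivatives, losing at most $\zeta N/4$ on the right of (3). Fix an admissible assignment. The estimates below are uniform in this choice.

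*Many good directions.* Let $s'<s''<s$ and $\Lambda(w)=\prod_\mu f_\mu(w\cdot x_\mu)$. Call $w$ *good* if $\Lambda(w)\le e^{s''N}$ and (3) holds with $\zeta/4$ in place of $\zeta$. Consider the random measure
$$\lambda(dw)=\Lambda(w)\,1_{\text{good}}(w)\,\pi_K(dw),$$
and let $Z$ be its total mass. Under the law of $X$ tilted by $\Lambda(w)$, the fields are independent with densities $f_\mu\phi$. Chebyshev's inequality gives $EZ\to1$.

The first Hermite coefficient of $f_\mu$ vanishes. For two directions with overlap $|Q|\le q_0$, the Hermite expansion therefore gives
$$E\,\Lambda(w)\Lambda(w')\le\prod_\mu\big(1+(Q/q_0)^2\,\mathrm{Cov}_{q_0}(f_\mu)\big)\le e^{Q^2N/36}.$$
For $|Q|>q_0$ we use instead the bound $\Lambda(w')\le e^{s''N}$ on good directions. Integrating with (1), we get for each $q\ge0$
$$E\,\lambda^{\otimes2}\{|Q|\ge q\}\le4e^{-q^2N/36}+e^{(s''-s)N}.\tag{4}$$
In particular $EZ^2\le5$. The Paley–Zygmund inequality gives $\Pr(Z\ge1/2)\ge1/25$ for large $N$.

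Fix an integer $R$. Let $\mathcal E$ be the set of matrices that have $R$ good directions with pairwise overlaps at most $1/R$ in absolute value. If $Z\ge1/2$ and $\lambda^{\otimes2}\{|Q|\ge1/R\}\le1/(4R^2)$, then $R$ independent samples from $\lambda/Z$ are such directions with positive probability. By (4) and Markov's inequality, $\Pr(\mathcal E)\ge1/30$ for large $N$.

*Amplification.* The Gaussian isoperimetric inequality [18] says that the $d$-neighbourhood of a set of measure $u$ has measure at least $\Phi(\Phi^{-1}(u)+d)$. Let $F$ be the size of our family. There is then a constant $A$, depending only on $F$, such that with probability at least $1-(2F)^{-P}$,
$$X=X'+\Delta,\qquad X'\in\mathcal E,\qquad\|\Delta\|_{\mathrm{Frob}}\le A\sqrt P .$$

Let $w_1,\dots,w_R$ be the directions supplied by $X'$. Their Gram matrix has norm at most $2$, so
$$\sum_j(w_j\cdot v)^2\le2,\qquad\sum_j|\Delta w_j|^2\le2A^2P .$$
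Some $j$ therefore has both $|w_j\cdot v|\le2/\sqrt R$ and $|\Delta w_j|\le2A\sqrt{P/R}$. For this direction, passing from $X'$ to $X$ changes the left side of (3) by $O(P/\sqrt R)$. Choose $R$ large, and take a union bound over the at most $F^P$ assignments.

*Binary inputs.* We use Lindeberg's method, as in [19]. Let $\Psi(X)$ be the minimum over admissible assignments of the maximum over $w$ of
$$\sum_\mu\big(\psi_\mu(w\cdot x_\mu)-Ef_\mu\psi_\mu\big).$$
Both extrema run over $e^{O(N)}$ elements. Replacing them by logarithms of exponential sums, at a fixed inverse temperature $\beta$, changes $\Psi$ by $O(N/\beta)$.

Since $|w_i|\le3/\sqrt N$, the smoothed function has third derivative $O_\beta(N^{-3/2})$ in each entry of $X$. Exchanging the $PN$ entries one at a time changes its mean by $O_\beta(\sqrt N)$. So the means of $\Psi$ for the two input laws differ by $o(N)$. Finally, changing one pattern changes $\Psi$ by $O(1)$, so $\Psi$ has variance $O(N)$ under both laws. ∎

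### 3.3 The last errors

Lemma 2 has an error term proportional to $N$. Exact convergence needs a separate argument.

**Lemma 3.** For large $\alpha$ and Gaussian or binary inputs, the following holds w.h.p. Every set $A$ of at most $cN/\ell$ patterns is separated from all the others by a unit with $J\in\{\pm1\}^N$, with every pattern at distance at least $\sqrt\ell$ from the hyperplane.

*Proof.* Let $z=\lfloor c_1N/\ell\rfloor$, where $c_1$ is a small constant, and let $T=N/\sqrt z$.

For a fixed unit vector $y\in\mathbb R^P$, the norm $\|X^{\mathsf T}y\|_1$ is a sum of $N$ independent subgaussian terms with mean in $[1/\sqrt3,1]$. The unit vectors with at most $2z$ nonzero entries have nets of any constant mesh with $e^{O(c_1N)}$ elements. So w.h.p. every vector $y$ with at most $2z$ nonzero entries satisfies
$$\tfrac12N|y|\le\|X^{\mathsf T}y\|_1\le2N|y| .$$

Let $|A|\le z/64$ and let $y$ be arbitrary. As in [20], split $A^c$ into blocks $A_1,A_2,\dots$ of $z$ indices, in decreasing order of $|y_\mu|$. Then $\sum_{j\ge2}|y_{A_j}|\le\|y_{A^c}\|_1/\sqrt z$, so
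$$\|X^{\mathsf T}y\|_1\ge\tfrac12N|y_{A\cup A_1}|-2T\|y_{A^c}\|_1\ge4T\|y_A\|_1-2T\|y_{A^c}\|_1 .$$
By the separation theorem for convex sets, some $u\in[-1,1]^N$ has $u\cdot x_\mu=4T$ on $A$ and $|u\cdot x_\mu|\le2T$ elsewhere.

We round $u$ with the partial colouring theorem of Lovett and Meka [21]. It states that, given $u\in[-1,1]^n$, vectors $v_1,\dots,v_P\in\mathbb R^n$ and $\theta\ge0$ with $Pe^{-\theta^2/16}\le n/16$, some $u'\in[-1,1]^n$ has at least $n/2$ entries equal to $\pm1$ and satisfies $|(u'-u)\cdot v_\mu|\le\theta|v_\mu|$ for all $\mu$.

Apply this repeatedly to the coordinates not yet equal to $\pm1$. By a union bound, w.h.p. the restriction of any $x_\mu$ to any $n$ coordinates has squared norm at most $C(n\ln(eN/n)+\ln N)$. The final vector $J\in\{\pm1\}^N$ therefore satisfies
$$|(J-u)\cdot x_\mu|\le C\sum_{0\le j\le\log_2N}\sqrt{(\ell+j)\big(N2^{-j}(j+1)+\ln N\big)}\le C'\sqrt{N\ell}.$$
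For small $c_1$ this is at most $T/2$, and $T/2\ge\sqrt{N\ell}$. The hyperplane $J\cdot x=3T$ has the required properties. ∎

These directions are available for every $L$. Put $\varepsilon_*=\ell^{-3}$. Once $\varepsilon_i\le\varepsilon_*$, Lemma 3 shows that the TLA stops within $O(\alpha/\ell^2)$ further units, at zero or finite stability.

## 4. Results for Different Learning Potentials

### 4.1 Gardner–Derrida cost function: the progress of each unit

For $t\ge1$ put
$$p=\bar\Phi(t),\qquad\beta=\sqrt{\pi/2}\,\phi(t)\le3tp,\qquad u_t(g)=1_{\{g>t\}}-p-\beta\,\mathrm{sign}(g).$$
Then $Eu_t=E\,gu_t=0$. For $q_0=1-\delta^2/2$,
$$\mathrm{Cov}_{q_0}(u_t)\le2\Pr(g+g'>2t)+2\beta^2\le2pe^{-t^2\delta^2/8}+2\beta^2,\tag{5}$$
because $\bar\Phi(y)e^{y^2/2}$ is decreasing. Two halfspaces far from the origin are thus almost disjoint once their angle is much larger than $1/t$. This is the origin of the scale $\sqrt\ell$.

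*Proof of Theorem 1(a).* We may assume that $\eta$ is small. Take $K=L$ if $L\le\sqrt\ell$. Otherwise take $K\in(\sqrt\ell-2,\sqrt\ell]$, of the same parity as $L$ if $L$ is finite. Then $\mathcal A_K\subset\mathcal A_L$.

Let $\delta=\ln\ell/\sqrt\ell$ and $q_0=1-\delta^2/2$. If $K\le\ell^{1/4}$ then $\omega(2\delta K)=o(1)$. Otherwise $\omega(2\delta K)=O(\ln\ln\ell)=o(\ln K)$. So (2) holds with $s=(1-\eta/4)\,b\ln2$.

Fix $\varepsilon\in[\varepsilon_*,\tfrac12-\eta]$ and let $r=(1-\varepsilon)/\varepsilon$, so that $h'(\varepsilon)=\log_2r$. Define $m$ and $t$ by
$$m(1-2\varepsilon)\ln r=(1-\eta)\,b\ln2,\qquad\alpha\bar\Phi(t)=m .$$
The numbers $r$, $m$ and $1/m$ are at most $\ell^3$, and $\ell\le t^2\le3\ell$. For any set $B$ of $\lceil\varepsilon P\rceil$ patterns, assign
$$(f_\mu,\psi_\mu)=\begin{cases}\big(1+(r-1)u_t,\ \ 1_{(t,\infty)}\big),&\mu\in B,\\[2pt] \big(1+(r^{-1}-1)u_t,\ \ -1_{(t,\infty)}\big),&\mu\notin B.\end{cases}$$

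Up to errors $O(\ell^C/\alpha)$, these densities equal $1$ below $t$, and $r$ or $1/r$ above it. Use $Ef\ln f=E(f\ln f-f+1)$, whose integrand is quadratic near $f=1$. With errors of the same order,
$$\frac1N\sum_\mu Ef_\mu\ln f_\mu\simeq m(1-2\varepsilon)\ln r,\qquad\frac1N\sum_\mu Ef_\mu\psi_\mu\simeq m(1-2\varepsilon).$$
By (5), the covariances sum to at most $N\ell^C(e^{-(\ln\ell)^2/8}+1/\alpha)=o(N)$. The assignment is therefore admissible, with $s'=(1-\eta/2)\,b\ln2$.

The left side of (3) is a gain, and gains can only increase when $B$ is enlarged. Lemma 2 shows that w.h.p.
$$\max_HG_B(H)\ge(1-2\eta)\,\frac{bN}{h'(\varepsilon)}\qquad\text{for every }B\text{ with }|B|\ge\varepsilon P .\tag{6}$$
In particular, (6) applies to the sets produced by the algorithm, however they depend on $X$.

Use (6) on a finite grid of $[\varepsilon_*,\frac12-\eta]$ that contains the endpoints and on which successive values of $h'$ have ratio at least $1-\eta$. Let $\tilde h$ equal $h$ up to $\frac12-\eta$ and continue along the tangent there. It is concave, $\tilde h\ge h$, and $\tilde h(\frac12)\le1+\eta$.

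Constant units are available, so $\varepsilon_1\le\frac12$ and the errors never increase. Whenever $\varepsilon_i\ge\varepsilon_*$, concavity and (6) give
$$\tilde h(\varepsilon_i)-\tilde h(\varepsilon_{i+1})\ge\tilde h'(\varepsilon_i)(\varepsilon_i-\varepsilon_{i+1})\ge(1-3\eta)\,b/\alpha .$$
Below $\varepsilon_*$, only $O(\alpha/\ell^2)=o(\alpha/b)$ more units are needed. Replacing $\eta$ by a smaller constant proves (a), for both input laws. ∎

### 4.2 Gardner–Derrida cost function: the converse

*Proof of Theorem 1(c).* On given inputs, machines with $i$ units produce at most $(L^N(P+1))^i$ output vectors. For $\varepsilon\le\frac12$, each lies within Hamming distance $\varepsilon P$ of at most $2^{Ph(\varepsilon)}$ target vectors. A union bound proves (c), and with it (b) for $L\le\sqrt\ell$. ∎

Now let $L>\sqrt\ell$, so that $b=\frac12\log_2\ell$. We must show that the TLA makes no use of the additional precision. A small halfspace can be described with about $bN$ bits. A large one needs more, but we shall see that it forces a large gain, so it can occur only rarely.

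Fix $\gamma\in(0,0.1)$ and put $\rho=\ell^{-1/2-\gamma}$. For a region $D$, define its *mass* $m(D)=\alpha\mathbb G(D)$, and let $n(D)$ be its number of patterns divided by $N$.

W.h.p. all $|x_\mu|\le\frac32\sqrt N$, so thresholds may be taken in $[-2\sqrt N,2\sqrt N]$. The Gaussian operator norm bound and a union bound over sets of rows show that w.h.p.
$$\sum_{\mu\in I}(v\cdot x_\mu)^2\le CN\ell\,|v|^2\qquad\text{for all }v\text{ and all }|I|\le N.\tag{7}$$

We also need a continuity estimate. Suppose $m(H)\le M$ with $M\ge1$, and let the direction and threshold of $H'$ differ from those of $H$ by at most $\xi\le\ell^{-1/2}$. Then
$$m(H\triangle H')\le CM\sqrt\ell\,\xi .\tag{8}$$
Indeed, shifting or rotating a halfspace with threshold $t$ sweeps Gaussian measure at rate at most $\phi(t)$. Mills' inequality gives $\alpha\phi(t)\le CM\sqrt\ell$ for all the thresholds involved.

**Lemma 4.** W.h.p., for every power of two $M\in[1,4\alpha]$ and every difference $D=H\setminus H'$ of two halfspaces of mass at most $M$:

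(i) if $m(D)\ge100\ln(M\ell)$, then $n(D)\ge m(D)/4$;

(ii) if $m(D)\le(M\ell)^{-\gamma}$, then $n(D)\le9/\gamma$.

*Proof.* Take nets of directions and thresholds with mesh $\xi=(M\ell)^{-3}$. They define at most $(M\ell)^{7N}$ differences of halfspaces. By (7), rounding the two directions changes the fields by at most $C\xi\sqrt\ell$, except on $2N$ patterns.

Apart from these patterns, $D$ lies between two net regions $D^-$ and $D^+$, obtained by shifting the thresholds. By (8), their masses are within $1/(M\ell)$ of $m(D)$. In case (i), the Chernoff bound gives $\Pr(n(D^-)\le m(D^-)/2)\le(M\ell)^{-8N}$. In case (ii), it gives $\Pr(n(D^+)\ge8/\gamma)\le(M\ell)^{-8N}$. Take a union bound. ∎

**Lemma 5.** W.h.p. the following holds for all $a\in\mathbb R^P$, all $\epsilon\in\{\pm1\}^P$ and all unit vectors $v$. If $nN\ge N$ of the $a_\mu$ lie in $[-1,1]$, then some $\sigma\in\{\pm1\}^N$ has $|\sigma\cdot v|\le\rho\sqrt N$ and
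$$\Big|\sum_\mu\epsilon_\mu1_{\{\sigma\cdot x_\mu>a_\mu\sqrt N\}}\Big|\ge(c\sqrt n-1)N .$$

*Proof.* Reversing all the signs if necessary, assume $\sum_\mu\epsilon_\mu\bar\Phi(a_\mu)\ge0$. Take a finite grid containing $\pm1$ and $\pm\infty$ whose cells have Gaussian measure at most $1/(2\alpha)$. Round each $a_\mu$ to this grid in the direction that lowers its term. The sum $\sum_\mu\epsilon_\mu\bar\Phi(a_\mu)$ is now at least $-N/2$.

Let $c_0=\phi(3)/2$. For $a\in[-1,1]$, define $y_a$ by requiring $y_a\phi$ to equal $c_0,-2c_0,c_0$ on the three consecutive unit intervals from $a-2$ to $a+1$, and to vanish elsewhere. Then
$$|y_a|\le1,\qquad Ey_a=E\,gy_a=0,\qquad E\,y_a1_{\{g>a\}}=c_0 .$$

Put $f_\mu=1+\epsilon_\mu y_{a_\mu}/(6\sqrt{\lceil n\rceil})$ on the $nN$ given patterns, and $f_\mu=1$ on the others. Put $\psi_\mu=\epsilon_\mu1_{(a_\mu,\infty)}$. The variances, and hence the entropies, sum to at most $N/36$. Apply Lemma 2 with $K=2$, $q_0=1$, $s=1$, $s'=\frac12$ and $\zeta=\rho$. ∎

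Let $g_i=(|B_{i-1}|-|B_i|)/N$, with $g_i=0$ after the algorithm stops. Call a unit *coarse* if $L<\infty$ and $|J|<2\sqrt N/\rho$.

**Lemma 6.** W.h.p., in every run of the TLA, every unit $i$ that is not coarse and has $m(H_i)\ge\ell^{4\gamma}$ satisfies
$$\max(g_i,g_{i+1})\ge m(H_i)^{1/8}.$$

*Proof.* Unit $i$ reverses all the targets inside $H_i$. Hence $G_{B_{i-1}}(H')+G_{B_i}(H')\ge-2|H'\setminus H_i|$ for every halfspace $H'$. Since units $i$ and $i+1$ are both optimal, every allowed $H'$ satisfies
$$|G_{B_{i-1}}(H')|\le N\max(g_i,g_{i+1})+2|H'\setminus H_i| .\tag{9}$$
We construct an allowed $H'$, almost contained in $H_i$, for which the left side is large.

Let $w$ be the direction of $H_i$. Put $m=\min(m(H_i),\sqrt\alpha)$ and define $t$ by $\alpha\bar\Phi(t)=m$. Then $H^*=\{w\cdot x>t\}\subset H_i$ and $\frac12\sqrt\ell\le t\le\sqrt{2\ell}$.

There are a unit vector $\bar w$ with $|\bar w-w|\le2\rho$ and a number $\rho'\in[\rho/2,2\rho]$ such that every vector
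$$v_\sigma=\bar w+\rho'\sigma/\sqrt N,\qquad\sigma\in\{\pm1\}^N,$$
has an allowed direction. For real weights this is immediate. For finite $L$, let $d_0\ge2$ be the largest even integer not exceeding $\rho|J|/\sqrt N$, and obtain $\bar J$ by clipping the entries of $J$ at $\pm(L-1-d_0)$. Then $\bar J+d_0\sigma\in\mathcal A_L^N$, and we take $\bar w=\bar J/|\bar J|$ and $\rho'=d_0\sqrt N/|\bar J|$.

Put $d=20\rho\sqrt{\ln(m\ell)}$ and $H_\sigma=\{v_\sigma\cdot x>t+d\}$. Suppose $|\sigma\cdot\bar w|\le\rho\sqrt N$. Then $|v_\sigma|=1+O(\rho^2)$, and the direction of $v_\sigma$ is within $5\rho$ of $w$. Given a value of $v_\sigma\cdot x$ above $t+d$, the Gaussian variable $w\cdot x$ has mean at least $t+d/2$ and standard deviation at most $5\rho$. Thus $m(H_\sigma\setminus H^*)\le m\,(m\ell)^{-2}$, and Lemma 4(ii) gives
$$|H_\sigma\setminus H_i|\le9N/\gamma .$$

Next consider the slab $D=\{t+d<\bar w\cdot x\le t+d+\rho'\}$. Using $\phi(t)\ge t\bar\Phi(t)$,
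$$m(D)\ge m\,\rho't\,e^{-(d+\rho')(t+d+\rho')}\ge m^{2/3},$$
because $\rho't\ge\ell^{-\gamma}/4\ge m^{-1/4}/4$ and the exponent is $o(\ln m)$. By Lemma 4(i), at least $m^{2/3}N/4$ of the numbers $a_\mu=(t+d-\bar w\cdot x_\mu)/\rho'$ lie in $[-1,1]$.

Lemma 5, with $v=\bar w$ and $\epsilon=-\tau^i$, now supplies $\sigma$ with $|G_{B_{i-1}}(H_\sigma)|\ge(cm^{1/3}-1)N$. By (9), $\max(g_i,g_{i+1})\ge m^{1/4}\ge m(H_i)^{1/8}$ for large $\alpha$. ∎

*Proof of Theorem 1(b) for $L>\sqrt\ell$.* It suffices to consider $i\le\min(k,\alpha/b)$. We give a short approximate description of the first $i$ units.

By Lemma 1, a coarse unit produces one of at most $(C/\rho)^N(P+1)$ output vectors. We describe it exactly.

For any other unit $j$, let $M_j$ be the least power of two not below $\max(1,m(H_j))$. Round its direction and threshold to nets of mesh $cM_j^{-1-\gamma}\rho$. By (8) and Lemma 4(ii), this changes at most $18N/\gamma$ of its answers. By Lemma 6,
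$$M_j\le2\ell^{4\gamma}(1+g_j)^8(1+g_{j+1})^8 .$$

Given the list of types (coarse, or the value of $M_j$), the total number of bits, divided by $N$, is at most
$$i\,(\tfrac12+9\gamma)\log_2\ell+Ci+32\sum_{j\le i+1}\log_2(1+g_j)\le ib+18\gamma\alpha+o(\alpha).$$
The last step uses $\sum_jg_j\le\alpha$, concavity of the logarithm and $i=o(\alpha)$. The number of lists of types does not depend on $N$.

So there is a set of at most $2^{P(ib/\alpha+18\gamma+o(1))}$ vectors, depending only on $X$ and $i$, that contains the output of the rounded machine in every run. That machine has error fraction at most $\varepsilon_i+O(i/(\gamma\alpha))=\varepsilon_i+o(1)$. The union bound used for (c) gives, w.h.p.,
$$h(\varepsilon_i)\ge1-ib/\alpha-19\gamma .$$
Choose $\gamma\le\eta/19$. ∎

### 4.3 Gardner–Derrida cost function with finite stability

*Proof of the upper bound in Theorem 2.* With current error set $B$, a unit has cost $|B|-\Gamma$, where
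$$\Gamma=\#\{\mu\in B:w\cdot x_\mu\ge t+\kappa\}-\#\{\mu\notin B:w\cdot x_\mu>t-\kappa\}.$$
The unit lowers the number of errors by at least $\Gamma$, and $\Gamma$ is increasing in $B$. So it suffices to bound $\max\Gamma$ from below when $|B|=\lceil\varepsilon_*P\rceil$.

Choose $K$ as in Section 4.1, with $\ell^{1/6}$ in place of $\sqrt\ell$, and take $\delta=\ell^{-1/5}$. Then (2) holds with $s=b/5$. For a small constant $c'=c'(\kappa)$, put
$$m=c'b/\sqrt\ell,\qquad\alpha\bar\Phi(t-\kappa)=1/\ell,\qquad r=\frac m{\varepsilon_*\alpha\bar\Phi(t+\kappa)} .$$
Then $0\le\ln r\le C'_\kappa\sqrt\ell$, with $C'_\kappa$ independent of $c'\le1$.

Assign $(1+ru_{t+\kappa},\,1_{(t+\kappa,\infty)})$ to the patterns of $B$, and $(1,\,-1_{(t-\kappa,\infty)})$ to the others. The entropies sum to at most $2mN\ln(2r)+o(N)$, which is below $bN/10$ for small $c'$. By (5), the covariances sum to at most $N\ell^C(re^{-\ell^{3/5}/8}+1/\alpha)=o(N)$.

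Lemma 2 gives $\max\Gamma\ge mN/2$ for all such $B$. The error fraction falls below $\varepsilon_*$ within $\lceil2\alpha/m\rceil$ units, and Lemma 3 finishes the run. ∎

*Proof of the lower bound.* We show that the first $c_\kappa\alpha\sqrt\ell/b$ units act on only a small fraction of the patterns.

*Consequences of optimality.* Reverse the direction of each unit if necessary, so that $t_j\ge0$. Let $s_j$ be its answer on $\{w_j\cdot x<t_j\}$. Let $W_i$ be the set of patterns with $w_j\cdot x_\mu\ge t_j$ for some $j\le i$. Outside $W_i$, the product of the first $j\le i$ answers is the constant $\chi_j=s_1\cdots s_j$.

Let $S_j$ be the set of patterns that unit $j$ classifies correctly but with stability below $\kappa$. Its cost is $|B_j|+|S_j|$, and this is at most $|B_{j-1}|$. Outside $W_i$, the set $B_i$ agrees with $B_0$ or with its complement. For random targets, therefore,
$$\sum_{j\le i}|S_j|\le|B_0|-|B_i|\le|W_i|+o(P).\tag{10}$$
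Comparing unit $j$ with the constant unit $s_j$ gives
$$\#\{\mu:\tau^j_\mu=s_j,\ w_j\cdot x_\mu>t_j-\kappa\}\le\#\{\mu:\tau^j_\mu=-s_j,\ w_j\cdot x_\mu\ge t_j+\kappa\}.\tag{11}$$
By the Vapnik–Chervonenkis inequality, w.h.p. every halfspace $H$ contains $\frac12\mathbb G(H)P+O(N\sqrt{\alpha\ell})$ patterns with each value of $\tau$.

*Constants.* Put $a=\kappa/8$. Choose in turn:

- $u_*>0$ such that $\Phi(\Phi^{-1}(u)+3a)\ge20u$ for $u\le2u_*$;
- $t_*>0$ such that $\bar\Phi(t_*-\kappa)\le u_*$, and $\bar\Phi(t+\kappa)\le\bar\Phi(t)/4$ for $t\ge t_*$;
- $\xi\in(0,u_*]$ such that $13\xi\le\bar\Phi(t-\kappa)-\bar\Phi(t+\kappa)$ for $0\le t\le t_*$.

Set $c_\kappa=\xi a/50$, and consider only $i\le c_\kappa\alpha\sqrt\ell/b$.

*Rounding and selection.* Round $t_j$ to the nearest multiple $\tilde t_j$ of $a/2$. If $L\le\sqrt\ell$, put $\tilde w_j=w_j$. Otherwise round $w_j$ to a point $\tilde w_j$ of a net of mesh $\ell^{-2}$. In both cases there are at most $2^{5bN}$ possible directions. By (7), rounding changes $w_j\cdot x_\mu-t_j$ by more than $a$ for at most $N/\ell$ patterns. The first $i$ units have $o(P)$ such exceptions in total.

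Put $H_j(y)=\{\tilde w_j\cdot x>\tilde t_j-ya\}$. Going through the units in order, *select* $j$ if $t_j\le\frac12\sqrt\ell$, or if $H_j(3)$ adds measure at least $\ell^2/\alpha$ to the union of the sets $H_{j'}(3)$ already selected. Let $U_i(y)$ be the union of $H_j(y)$ over the selected $j\le i$, and put $u_i=\mathbb G(U_i(4))$.

*Induction.* We claim that $t_i>t_*$, $u_i\le\xi$ and $|W_i|\le3\xi P$. Assume this for all smaller indices.

Outside $W_{i-1}$ we have $\tau^i=\chi_{i-1}\tau$. So (11) implies $\bar\Phi(t_i-\kappa)-\bar\Phi(t_i+\kappa)\le12\xi+o(1)$. Hence $t_i>t_*$, and consequently $u_i\le2u_*$.

If $t_*<t_j\le\frac12\sqrt\ell$, then (11) gives
$$|S_j|\ge\#\{\mu:w_j\cdot x_\mu>t_j\}-2\,\#\{\mu:w_j\cdot x_\mu\ge t_j+\kappa\}\ge\alpha^{3/4}N .$$
By (10) there are at most $\alpha^{1/4}$ such units, so at most $2\alpha/\ell^2$ units are selected. There are only $e^{o(P)}$ unions of that many rounded halfspaces. By Hoeffding's inequality, w.h.p. each such union $U$ contains $(\frac12\mathbb G(U)+o(1))P$ patterns with each value of $\tau$.

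If $j$ is not selected, translation by $-a\tilde w_j$ maps $H_j(2)\setminus U_i(4)$ into $H_j(3)\setminus U_i(3)$. It multiplies the Gaussian density by at least $e^{a\sqrt\ell/3}$. Therefore the region $Y=\bigcup_{j\le i}H_j(2)\setminus U_i(4)$ satisfies
$$\mathbb G(Y)\le i\,\frac{\ell^2}\alpha\,e^{-a\sqrt\ell/3}\le e^{-a\sqrt\ell/4}.$$
A fixed region of this measure contains $\xi P$ patterns with probability at most $2^Pe^{-\xi aP\sqrt\ell/4}$. There are at most $2^{6bNi}$ possible regions $Y$. By the choice of $c_\kappa$, w.h.p. none of those with this small measure contains $\xi P$ patterns. Thus
$$|W_i|\le(u_i+\xi+o(1))P .\tag{12}$$

Now split the selected units according to $\chi_j$. For one value $\chi$, their sets $H_j(7)$ cover at least half the measure of $U_i(7)$. A pattern in this union with $\tau_\mu=\chi$ lies in $W_i$, or is one of the rounding exceptions, or belongs to some $S_j$. Using (10), (12) and Gaussian isoperimetry,
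$$5u_i\le\tfrac14\mathbb G(U_i(7))\le2|W_i|/P+o(1)\le2u_i+2\xi+o(1).$$
So $u_i\le\xi$, and (12) gives $|W_i|\le3\xi P$. This completes the induction.

Since $3\xi\le3/13$ and $|B_0|=P/2+o(P)$, inequality (10) shows that $B_i$ is not empty. ∎

## 5. Conclusion

At large load, each error-minimizing unit of the TLA lowers the entropy $Ph(\varepsilon)$ of the errors by $bN$ bits on average. If the corresponding decrement $b/(\alpha h'(\varepsilon))$ is inserted into the continuum formula of [1], it gives
$$k\simeq\frac\alpha b\int_0^{1/2}h'(\varepsilon)\,d\varepsilon=\frac\alpha b .$$
Theorem 1 establishes this value without assuming that the targets of successive units are independent.

For weights of any fixed precision, $bN$ is all the information that a unit can hold to leading order. In that setting the nearly minimal network anticipated in [1] is indeed obtained, and retraining earlier units would bring no gain to leading order. Precision beyond about $\sqrt{\ln k}$ levels is wasted, which rules out a positive exponent $\nu$ for real weights. At finite stability we have determined the order of the capacity but not its constant. The Adatron cost function is not covered by our proofs.
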